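\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\kk}{\Bbbk}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Om}{\mathcal{O}_{\min}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\st}{\mathit{s.t.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Taylor cuts for log-polynomial inequalities]
{Polynomially Many Taylor Cuts Certify Log-Polynomial Inequalities in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider inequalities that are polynomial in $n$ real variables and in $m$
logarithms of polynomials. A Taylor cut bounds a monomial in the arguments of the
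logarithms from below by an odd Taylor polynomial of the exponential function.
Fix $n$ and $m$. We prove that every true inequality of degree at most $d$, under at
most $d$ constraints of degree at most $d$, stays true when the logarithms are
replaced by new variables subject only to $d^{O(1)}$ Taylor cuts of degree $d^{O(1)}$.
The bound does not depend on the coefficients. No compactness, strict positivity or
constraint qualification is needed. Consequently, for fixed $n$ and $m$, every
log-polynomial optimization problem has an exact polynomial relaxation of size
$d^{O(1)}$, whatever its real weights are. We also obtain a Positivstellensatz for
logarithms. These are existence results: the exponent is not computed, and the proof
gives no algorithm for finding the cuts.
\end{abstract}

\maketitle

\section{Introduction}

Let $p_1,\ldots,p_m,\psi_1,\ldots,\psi_\ell$ be real polynomials in $x\in\re^n$ and let
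$a\in\re^m$. The associated log-polynomial optimization problem is
\begin{equation}\label{eq:problem}
\left\{\begin{array}{rl}
f_{\max}\coloneqq\sup\limits_{x} & f(x)=\sum\limits_{i=1}^m a_i\log p_i(x)\\
\st & x\in K\coloneqq\{x:\psi_1,\ldots,\psi_\ell\ge 0,\ p_1,\ldots,p_m>0\}.
\end{array}\right.
\end{equation}
Choi, Nie, Tang and Zhong \cite{CNTZ} relax \eqref{eq:problem} by replacing each
$p_i(x)$ with its value on a moment sequence. Yuan and Parrilo \cite{YP} use a similar
relaxation on the sphere. Its size does not depend on the weights $a_i$, but its gap can
be arbitrarily large at every order \cite[Example~3.1]{CNTZ}. For positive integer
weights one can instead maximize $p_1^{a_1}\cdots p_m^{a_m}$. This is exact, but the
degree grows with the weights, and irrational weights are not covered. We ask whether a
polynomial relaxation can be both exact and of a size independent of the weights.

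In {\it maximum likelihood estimation}, the weights are sample counts, so the question
is whether a certificate of global optimality must grow with the sample. In
{\it entropy inequalities} over a fixed alphabet, the weights are themselves variables.
We therefore allow arbitrary polynomials in $x$ and the logarithms, both in the
objective and in the constraints.

Introduce a variable $u_i$ for $\log p_i$ and write $E_N(t)=\sum_{j\le N}t^j/j!$.
For $b\in\mathbb{Z}^m$, $c\in\re$ and odd $N$, the true logarithms satisfy
\begin{equation}\label{eq:cutintro}
e^{-c}p_1^{b_1}\cdots p_m^{b_m}\ \ge\ E_N(b^Tu-c).
\end{equation}
We call this a {\it Taylor cut}. The relaxation of \cite{CNTZ} amounts to imposing, in
expectation, the cuts with $N=1$ and $b$ a coordinate vector. Approximating each
logarithm separately proves strict inequalities on compact sets, at a cost that depends
on the margin. An optimal value leaves no margin, and the $p_i$ may tend to $0$ or $\infty$.

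Several lines of work are related. Sum-of-squares certificates for strictly positive
non-polynomial functions are given in \cite{LP} for semialgebraic functions and in
\cite{HIM} for univariate D-finite functions. The Positivstellensatz of \cite{AAB}
allows zeros, but its multipliers are definable functions rather than polynomials.
The prover in \cite{AP} replaces special functions by algebraic bounds. Taylor
inequalities as axioms for exponential fields go back to Dahn and Wolter \cite{DW}.
The closest result is due to Kovalyov \cite{Kov}. He shows that these axioms prove every
true universal sentence in which the exponential is applied to a single variable.
The structure of sets defined with several exponentials is described by the model
completeness theorems of \cite{Wilkie,DMM,BG}, which give no polynomial bounds.

\subsection*{Contributions}
Fix $n$ and $m$, and let $d$ bound the degrees and the number of constraints.
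Our main result, Theorem~\ref{thm:sep}, says that a semialgebraic set of complexity $d$
which misses the graph of the logarithm is removed entirely by $d^{O(1)}$ Taylor cuts of
degree $d^{O(1)}$. The set may be unbounded, and its closure may touch the graph.
It follows that \eqref{eq:problem} has a polynomial relaxation of size $d^{O(1)}$ with
the same optimal value and the same maximizers (Theorem~\ref{thm:exact}). It also follows
that every true log-polynomial inequality has a sum-of-squares certificate built from
that many cuts (Theorem~\ref{thm:psatz}). The polynomial bound concerns the cuts. For the
multipliers in the certificate we obtain only a triply exponential bound.

The proof has two main parts. The first is a version of Ax's lemma on the differential
forms $dv/v-du$ \cite{Ax} for approximate solutions, with polynomial losses. The second
deforms a point that satisfies many cuts into a point of the graph. Ax's theorem is
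applied to residue fields in \cite{BG}, and our treatment of large logarithms adapts the
valuation arguments of \cite{Wilkie,DMM}.

Section~\ref{sec:pre} collects the facts we use. Section~\ref{sec:rel} states the main
theorem and derives its consequences. Sections~\ref{sec:alg} and \ref{sec:tight} prove
it. Section~\ref{sec:ex} gives examples and lower bounds, and Section~\ref{sec:con}
discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
For a vector, $|\cdot|$ is the maximum norm and $B(w,r)$ is the closed ball in this norm.
For a polynomial, $\|P\|$ is the largest absolute value of a coefficient. We write
$v^b=\prod v_i^{b_i}$, and $b=b^+-b^-$ is the splitting into positive and negative parts.
The functions $\log$ and $\exp$ act coordinatewise. For
$z=(v,u)\in\re_{>0}^m\times\re^m$, put
\[
\Phi(z)\coloneqq\log v-u,\qquad \Gamma\coloneqq\{z:\Phi(z)=0\}.
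\]
For $I\subseteq\{1,\ldots,m\}$, the subscript $I$ selects coordinates, and $z_I=(v_I,u_I)$.

\subsection{Semialgebraic sets of bounded complexity}
Let $d\ge2$. A semialgebraic set has {\it complexity at most $d$} if it is a Boolean
combination of sign conditions on at most $d$ polynomials of degree at most $d$.
The complexity of a function is that of its graph. If the set has empty interior, then
each of its points is a zero of one of the nonzero defining polynomials.

In the following facts the input is a fixed number of sets and functions of complexity at
most $d$. The constant $C$ depends only on this number, the dimensions and the formula.
\begin{enumerate}
\item[(S1)] A set defined from the input by a fixed first-order formula has complexity at
most $d^C$ \cite[Chapter~14]{BPR}.
\item[(S2)] There is a cylindrical decomposition adapted to the input, with at most $d^C$
cells of complexity at most $d^C$. The functions are continuous on every cell and
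analytic on the open cells \cite[Chapters~5 and 11]{BPR}.
\item[(S3)] In an o-minimal expansion of the real field, a point can be selected from each
nonempty member of a definable family by a fixed formula \cite[Chapter~6]{vdD}. Thus an
input map has a section over its image of complexity at most $d^C$.
\item[(S4)] If the fixed formula may also use $\log|_{[1/2,2]}$ and has one free variable,
then it defines a set with at most $d^C$ connected components. This is a special case of
the bounds of Binyamini and Vorobjov for restricted sub-Pfaffian formulas \cite{BV}.
\end{enumerate}

\subsection{Nonnegative polynomials}
The {\it preordering} generated by $h_1,\ldots,h_s$ consists of the sums of products of
the $h_j$ with squares. The system $h_1,\ldots,h_s\ge0$, $h_0\ne0$ has no real solution
if and only if $-h_0^{2r}$ lies in this preordering for some $r$ \cite{Stengle}. If the
number of variables is fixed, and $s$ and the degrees are at most $d$, then all terms in
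this identity can be taken of degree at most $2^{2^{2^{d^C}}}$ \cite{LPR}.

\subsection{Elementary estimates}
\begin{enumerate}
\item[(E1)] For odd $N$ we have $1-e^{-t}E_N(t)=\int_0^te^{-s}s^N\,ds/N!$. This is positive
for $t\neq0$ and at most $|t|^{N+1}$ for $|t|\le1/2$. Hence, if $|t|\le1/2$, $y>0$,
$y\ge E_N(t)$ and $1/y\ge E_N(-t)$, then $|\log y-t|\le|t|^N$.
\item[(E2)] For $P=\alpha_0\prod_{\nu=1}^N(X-\alpha_\nu)$, the Mahler measure
$|\alpha_0|\prod\max(1,|\alpha_\nu|)$ is within a factor $2^N$ of $\|P\|$.
\item[(E3)] Let $h:B(0,r)\subset\re^k\to\re^k$ be $C^2$, with $Dh(0)^{-1}$ and $D^2h$ bounded
by $M\ge1$. If $|y-h(0)|\le\min(r/M,M^{-3})/4$, then $h(x)=y$ for some $x$ with
$|x|\le2M|y-h(0)|$. This is the inverse function theorem.
\item[(E4)] If $h:[-1,1]^m\to\re^m$ is continuous and $t_ih_i(t)>0$ whenever $|t_i|=1$,
then $h$ has a zero. This is the Poincar\'e--Miranda theorem.
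\end{enumerate}

\section{Relaxations by Taylor cuts}\label{sec:rel}

In this section, we state the separation theorem and apply it to log-polynomial
optimization. The cut with {\it exponent} $b\in\mathbb{Z}^m\setminus\{0\}$,
{\it center} $c\in\re$ and odd {\it order} $N$ is the inequality $T_{b,c,N}\ge0$, where
\[
T_{b,c,N}(v,u)\coloneqq e^{-c}v^{b^+}-v^{b^-}E_N(b^Tu-c).
\]
Every cut holds on $\Gamma$. A finite family $\cT$ of cuts has {\it size at most $k$} if
it has at most $k$ members, each with $|b|\le k$ and $N\le k$. It {\it excludes} a set $S$
if every point of $S$ violates one of its members.

\begin{theorem}\label{thm:sep}
For each $m$ there is a constant $C$ with the following property. If a semialgebraic set
$S\subseteq\re_{>0}^m\times\re^m$ has complexity at most $d$ and is disjoint from
$\Gamma$, then it is excluded by a family of cuts of size at most $d^C$.
\end{theorem}

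We first derive the exact relaxation.

\begin{theorem}\label{thm:exact}
For each $n,m$ there is a constant $C$ with the following property. Suppose that $\ell$ and
the degrees in \eqref{eq:problem} are at most $d$, where $d\ge2$. For every $a\in\re^m$
there is a family $\cT$ of size at most $d^C$ such that the relaxation
\begin{equation}\label{eq:relax}
\left\{\begin{array}{cl}
\sup\limits_{x,u} & a^Tu\\
\st & x\in K,\quad T(p(x),u)\ge0\ \ (T\in\cT)
\end{array}\right.
\end{equation}
has optimal value $f_{\max}$. Moreover, the $x$-components of its maximizers are exactly
the maximizers of \eqref{eq:problem}.
\end{theorem}
\begin{proof}
If $f_{\max}=\pm\infty$, take $\cT$ empty. Otherwise let $X^*$ be the set of maximizers,
which may be empty. Let $X$ be the set of $x\in K$ such that $\nabla f(x)$ is nonpositive
on the tangent cone of $K$ at $x$. Then $X^*\subseteq X$. Since $\nabla f$ is rational,
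$X$ has complexity $d^{O(1)}$ by (S1). Along a smooth arc in $X$, both the velocity and
its negative lie in the tangent cone. So $f$ is constant on each connected component of
$X$. Thus $X^*$ is a union of components of $X$, and it has complexity $d^{O(1)}$ by (S2).

Let $S$ consist of the points $(p(x),u)$ with $x\in K$ such that either $a^Tu>f_{\max}$,
or $a^Tu=f_{\max}$ and $x\notin X^*$. It has complexity $d^{O(1)}$ and misses $\Gamma$.
Take $\cT$ from Theorem~\ref{thm:sep}. Both claims follow, because $(x,\log p(x))$ is
feasible for \eqref{eq:relax} for every $x\in K$.
\end{proof}

In the next theorem all data may depend on $u$. This covers polynomial weights,
logarithmic constraints, nested logarithms and exponentials.

\begin{theorem}\label{thm:psatz}
For each $n,m$ there is a constant $C$ with the following property. Let
$\psi_0,\ldots,\psi_\ell,p_1,\ldots,p_m\in\re[x,u]$ have degree at most $d$, where
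$d\ge\max(2,\ell)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\psi_0\ge0$ whenever $\psi_1,\ldots,\psi_\ell\ge0$, $p>0$ and $u=\log p$.
\item[(ii)] For some family $\cT$ of size at most $d^C$, we have $\psi_0\ge0$ whenever
$\psi_1,\ldots,\psi_\ell\ge0$, $p>0$ and $T(p,u)\ge0$ for all $T\in\cT$.
\item[(iii)] For some family $\cT$ of size at most $d^C$, there is an identity
\[
\sigma_1\psi_0=(\psi_0\,p_1\cdots p_m)^{2r}+\sigma_2
\]
in $\re[x,u]$, with terms of degree at most $2^{2^{2^{d^C}}}$, where $\sigma_1,\sigma_2$ lie
in the preordering generated by $\psi_1,\ldots,\psi_\ell$, the $p_i$ and the $T(p,u)$, $T\in\cT$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). The set of points $(p(x,u),u)$ with $\psi_1,\ldots,\psi_\ell\ge0$, $p>0$ and
$\psi_0<0$ has complexity $d^{O(1)}$ and misses $\Gamma$. So Theorem~\ref{thm:sep} gives
(ii). Given (ii), apply the Positivstellensatz of Section~\ref{sec:pre} to the listed
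generators together with $-\psi_0$, taking $h_0=\psi_0p_1\cdots p_m$. This gives (iii).
Finally, at a counterexample to (i), the left side of the identity would be nonpositive
and the right side positive.
\end{proof}

Given the coefficients of the cuts, statement (ii) can be checked with $d^{O(1)}$
arithmetic operations and comparisons \cite[Chapter~13]{BPR}.

\section{Algebra at polynomial complexity}\label{sec:alg}

In this section, we pass to an ultrapower in which ``polynomially bounded in $d$'' takes
the role of ``finite''. We then prove the transversality estimate needed for
Theorem~\ref{thm:sep}.

\subsection{Reduction to a single point}
Suppose that Theorem~\ref{thm:sep} fails for some $m$. For each $\nu\in\mathbb{N}$, choose
a set $S_\nu$ of complexity at most $d_\nu$ that misses $\Gamma$ and is not excluded by any
family of size at most $d_\nu^\nu$.

Expand the real field by a predicate for $\mathbb{Z}$ and a well-ordering. In this
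structure $\exp$ is definable, finite lists of reals are coded by reals, and there are
definable Skolem functions. Let $R$ be a nonprincipal ultrapower over $\mathbb{N}$, and let
$d$ and $S$ be the internal objects given by our sequences. The facts of
Section~\ref{sec:pre} transfer to internal objects. Tuples and finite sets have standard
length unless we call them internal.

Let $Z$ be the ring of integers $N$ of $R$ such that $|N|\le d^C$ for some standard $C$.
Let $Q$ be its fraction field and $\oZ$ its convex hull in $R$. Let $\kk$ be the definable
closure of $Z$ and a code of $S$. It is an elementary substructure of $R$.

We call an internal polynomial, semialgebraic set or semialgebraic function {\it small} if
it has a standard number of variables, its degree or complexity lies in $Z$, and it has a
code in $\kk$. The constructions (S1)--(S3) preserve smallness. Because $Z\subseteq\kk$,
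\begin{equation}\label{eq:list}
\text{an internal list coded in $\kk$, with length in $Z$, has all its entries in $\kk$.}
\end{equation}
In particular, the coefficients of a small polynomial lie in $\kk$, and each individual cell
in (S2) is small.

Every element of $\kk$ is the value, at a tuple from $Z$, of one of countably many
functions definable from $d$ and $S$. Take finitely many of these functions and a standard
$C$. The cuts with $|b|,N\le d^C$, centered at values of these functions at integer
arguments bounded by $d^C$, form an internal family of size in $Z$. This family does not
exclude $S$. By countable saturation, some $z\in S$ satisfies the hypothesis of the
following proposition. Since $S$ misses $\Gamma$, the proposition proves
Theorem~\ref{thm:sep}.

\begin{prop}\label{prop:point}
Suppose $z=(v,u)\in R_{>0}^m\times R^m$ satisfies all cuts with $b\in Z^m$, $N\in Z$ and
$c\in\kk$. Then every small set $S$ containing $z$ meets $\Gamma$.
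\end{prop}

Fix such a point $z$. For a tuple $w$, let $\kk\{w\}$ be the field of values of small
functions at $w$, and put $F\coloneqq\kk\{z\}$. We regard each element of $F$ as a function
by fixing a small representative. A {\it neighborhood} is a small set containing $z$; it
need not be open. A small semialgebraic relation among finitely many elements of $F$ that
holds at $z$ holds on a neighborhood. Each element of $F$ is continuous on a neighborhood.

\subsection{Scales and free tuples}
A {\it scale} is a convex subring $\cO\subseteq R$ that is closed under $x\mapsto x^N$ for
$N\in Z_{>0}$ and is the convex hull of $F\cap\cO$. We write $\pp$ for its maximal ideal and
$\equiv$ for congruence modulo $\pp$. Scales form a chain. The smallest is
\[
\Om\coloneqq\{x:|x|\le2^N\text{ for some }N\in Z\}.
\]
The ideal $\pp$ is closed under roots of order in $Z$. An internal finite list has a largest
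and a smallest entry. Hence internal sums with length in $Z$ preserve $\cO$ and $\pp$, and
such products preserve $\cO$ and $\cO^\times$.

The first lemma is a coarse form of the preparation theorem for subanalytic functions
\cite{LR}.

\begin{lemma}\label{lem:prep}
Let $w$ be a tuple, $a\in R$ and $0\ne h\in\kk\{w,a\}$. Then
$h\in f'\,|a-f|^q\,\Om^\times$ for some $f,f'\in\kk\{w\}$ and $q\in Q$.
\end{lemma}
\begin{proof}
We may assume $a\notin\kk\{w\}$. The graph of a function of one variable has empty
interior. So there is a small polynomial $\sum_jP_j(W,X)Y^j$ that vanishes at $(w,a,h)$ and
is not identically zero for $W=w$. The real parts of the roots of a nonzero
$P_j(w,\cdot)$ lie in $\kk\{w\}$, by (S2) and \eqref{eq:list}. In particular $a$ is not such
a root. The two largest terms of $\sum P_j(w,a)h^j=0$ differ by a factor in $\oZ$. So
$h^{j-j'}P_j(w,a)/P_{j'}(w,a)\in\Om^\times$ for some $j\ne j'$.

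Among the real parts of the roots of $P_j(w,\cdot)P_{j'}(w,\cdot)$, let $f$ be nearest to
$a$; take $f=0$ if there are no roots. For each root $\alpha$, the number $|a-\alpha|$ is
within a factor $2$ of $\max(|a-f|,|f-\alpha|)$. Apply (E2) to $P_j(w,f+(a-f)X)$. It shows
that $P_j(w,a)$ equals $(a-f)^k\,\partial_X^kP_j(w,f)$ up to a factor in $\Om^\times$, for
some $k\in Z$. The same holds for $P_{j'}$.
\end{proof}

Fix a scale $\cO$. An element $a\in F$ is {\it near} if, for every $h\in F\setminus\cO$,
there is $c\in\kk$ with $|a-c|\le|h|$. Elements of $F\cap(\kk+\cO)$ are near. A tuple
$w=(w_1,\ldots,w_s)$ of near elements is {\it free} if
$w_i\notin\kk\{w_1,\ldots,w_{i-1}\}+\pp$ for all $i$. By a greedy choice, every tuple $X$ of
near elements has a free subtuple $w$ such that $X\equiv\zeta(w)$ for a small map $\zeta$.

\begin{lemma}\label{lem:free}
Let $w$ be free. In {\rm(ii)} and {\rm(iii)}, assume also that $w\in\cO^s$.
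\begin{enumerate}
\item[(i)] $\kk\{w\}\subseteq\kk\cO^\times$. Each element of $\kk\{w\}\cap\pp$ is bounded in
absolute value by an element of $\kk\cap\pp$.
\item[(ii)] Let $g$ be a possibly empty tuple in $F_{>0}$ with $g^q\notin\kk\cO^\times$ for
all nonzero vectors $q$ over $Q$. Every small set containing $(w,g)$ contains
$B(w,r)\times\{g\}$ for some positive $r\notin\pp$.
\item[(iii)] Every small function $h$ is analytic on some $B(w,r)$ with $0<r\notin\pp$, on
which $h$ and its first and second partial derivatives take values in $h(w)\cO$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $w'=(w_1,\ldots,w_{s-1})$. By induction and Lemma~\ref{lem:prep}, it suffices to
treat $w_s-f$ with $f\in\kk\{w'\}$. This element is not in $\pp$. If it is not in $\cO$,
choose $c\in\kk$ with $|w_s-c|\le|w_s-f|/2$. Then $|w_s-f|$ is within a factor $2$ of
$|c-f|\in\kk\cO^\times$. For the second claim, an element of $\kappa\cO^\times$ with
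$\kappa\in\kk\cap\pp$ is bounded by $|\kappa|^{1/2}$.

(ii) We first show that $P(w)\in\|P\|\cO^\times$ for every small $P$. By induction,
$\|P(w',\cdot)\|\in\|P\|\cO^\times$. Each root $\alpha$ of $P(w',\cdot)$ has real part in
$\kk\{w'\}$, so $|w_s-\alpha|/\max(1,|\alpha|)$ is a unit. Now use (E2).

Next let $P(W,g)=\sum P_\beta(W)g^\beta$ be nonzero. The largest of the numbers
$\|P_\beta\|g^\beta$, say $M$, exceeds the others by factors outside $\cO$. Hence
$P(w,g)\in M\cO^\times$, while $\nabla_WP(\cdot,g)$ has entries in $M\cO$ on $B(w,1)$.
Therefore
\begin{equation}\label{eq:stable}
1/2\le P(W,g)/P(w,g)\le2\quad\text{on some $B(w,r)$ with $0<r\notin\pp$.}
\end{equation}
The optimal radii, capped at $1$, for the polynomials defining a small set form an internal
finite list. Take the least one.

(iii) The cell in (S2) containing $w$ is open by (ii). If $h(w)=0$, then $h$ vanishes on a
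ball by (ii). Otherwise take a small relation $\sum P_j(w)h(w)^j=0$ and compare its two
largest terms. We get $1/N\le|h^{j-j'}P_j/P_{j'}|\le N$ at $w$, with $N\in Z$ and
$j\ne j'$. By (ii) this holds on a ball. By \eqref{eq:stable}, $h/h(w)$ then takes values in
$\cO^\times$ on a ball of radius outside $\pp$. The same reasoning applies to
$\partial_ih$. By the mean value theorem, $\partial_ih$ has one value in $h(w)\cO$ on a
common ball, so all its values there are in $h(w)\cO$. Repeat for second derivatives.
\end{proof}

\subsection{A transversality estimate}
The next result replaces Ax's lemma. Its proof uses an estimate for exponential sums, in the
spirit of Tur\'an \cite{Turan}, where Ax uses residues.

\begin{prop}\label{prop:ax}
Let $\cO$ be a scale and $I$ a set of $k\ge1$ indices. Assume $|u_I|\le1/2$,
$\Phi_I(z)\equiv0$, and $b^Tu_I\notin\kk+\pp$ for all nonzero $b\in Z^I$. Let $w$ be a free
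subtuple of $z_I$ and $\zeta$ a small map with $\zeta(w)\equiv z_I$. Then the Jacobian of
$\phi\coloneqq\Phi_I\circ\zeta$ at $w$ has a right inverse with entries in $F\cap\cO$.
\end{prop}
\begin{proof}
Write $\zeta=(\xi,\eta)$, so $\phi=\log\xi-\eta$ and $\phi(w)\equiv0$. The entries of
$D\phi$ are small functions with values in $\cO$ at $w$. Let $\mu$ be the rank of
$D\phi(w)$ modulo $\pp$. We must show $\mu=k$. Suppose $\mu<k$, and reorder so that the
leading minor of order $\mu$ is a unit.

{\it Step 1: approximate first integrals.} Let $n$ be $0$ or $\mu$. For $j>n$, let
$X_j=\partial_j+\sum_{i\le n}x_{ij}\partial_i$ be the vector field that annihilates
$\phi_1,\ldots,\phi_n$. The $x_{ij}$ are small functions with values in $\cO$ at $w$. We
claim that, for every small function $f$,
\begin{equation}\label{eq:const}
f(w)\in\cO\ \text{ and }\ X_jf(w)\equiv0\ \ (j>n)\quad\Longrightarrow\quad f(w)\in\kk+\pp.
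\end{equation}
By Lemma~\ref{lem:free}, there are $\kappa\in\kk\cap\pp$ and a small open set
$U\subseteq[-2,2]^s$ containing $w$ on which $f$ and $\zeta$ are analytic,
$1/2<\xi_i<2$, the leading minor of order $n$ is nonzero, and $|X_jf|\le\kappa$. Let
$Y=\{W\in U:\phi_1=\cdots=\phi_n=0\}$. By (E3) in the first $n$ variables, $Y$ contains a
point $w'\equiv w$. Then $f(w')\equiv f(w)$.

By (S3), a fixed formula defines a map $\gamma:f(Y)\to Y$ with $f(\gamma(t))=t$. By (S4),
after deleting an internal finite set $E$ of cardinality in $Z$, the set $f(Y)$ consists of
open intervals whose finite endpoints lie in $E$ and on which $\gamma$ is $C^1$ and
coordinatewise monotone. We can take $E$ coded in $\kk$, so $E\subseteq\kk$ by
\eqref{eq:list}. On each interval,
$1=\sum_{j>n}\gamma_j'X_jf\le\kappa\sum|\gamma_j'|$. So its length is at most
$4s\kappa\in\pp$. Hence $f(w')\in E+\pp$, which proves \eqref{eq:const}.

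{\it Step 2: a relation with constant coefficients.} Choose small functions
$c_1,\ldots,c_\mu$ so that $\omega=d\phi_{\mu+1}+\sum c_i\,d\phi_i$ has no components along
$dW_1,\ldots,dW_\mu$. Then $c_i(w)\in\cO$ and $\omega(w)\equiv0$. By
Lemma~\ref{lem:free}(iii), $d\omega=\sum dc_i\wedge d\phi_i\equiv0$ at $w$. Contracting
with $X_j$, for $n=\mu$, gives $\sum_i(X_jc_i)\,d\phi_i\equiv0$. So $X_jc_i(w)\equiv0$, and
\eqref{eq:const} gives $c_i(w)\in\kk+\pp$. We obtain a vector $c\in(\kk\cap\cO)^k$, with one
entry equal to $1$, such that
\begin{equation}\label{eq:relation}
d(c^T\log\xi)\equiv d(c^T\eta)
\end{equation}
at $w$. By Lemma~\ref{lem:free}(iii), this holds on a ball $B(w,r)$ with $r\notin\pp$, on
which the first and second derivatives of $\log\xi$ lie in $\cO$.

{\it Step 3: a multiplicative relation.} Let $B^\circ$ consist of the points of this ball
whose distance from its boundary is not in $\pp$. Choose a maximal list of vectors
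\[
\theta_l=\partial_{j_l}\log\xi(W^l),\qquad W^l\in B^\circ,\quad l=1,\ldots,n',
\]
that are linearly independent modulo $\pp$. Let $H\subseteq R^k$ be their span and $\pi$
the orthogonal projection onto $H$. All partial derivatives of $\log\xi$ on $B^\circ$ are
congruent to vectors in $H$. We claim that $\pi b\equiv0$ for some nonzero $b\in Z^k$.

Suppose not; then $n'\ge1$. For $t\in R^{n'}$ in a sufficiently small ball of radius outside
$\pp$, and with $e_j$ the coordinate vectors, put
\[
y(t)=\sum_l\big(\log\xi(W^l+t_le_{j_l})-\log\xi(W^l)\big),\qquad
\chi(t)=\sum_lc^T\big(\eta(W^l+t_le_{j_l})-\eta(W^l)\big).
\]
Integration gives $y(t)\equiv\pi y(t)$, and \eqref{eq:relation} gives
$\chi(t)\equiv c^Ty(t)$. By (E3), the image of $\pi y$ contains a ball about $0$ in $H$ of
radius $r_1\notin\pp$, $r_1\le1$.

The map $(e^{y},\chi)$ is semialgebraic over $R$ with complexity in $Z$, and it has
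$n'\le k$ variables. So an internal polynomial $P=\sum P_{b\nu}X^bY^\nu$ with $\|P\|=1$ and
degree less than some $D\in Z$ vanishes on its image. If $n'<k$, we take $P$ independent of
$Y$. It follows that $P(e^y,c^Ty)\equiv0$ for all $y\in H$ with $|y|\le r_1$.

A random Euclidean unit vector $y_0\in H$ has $|x^Ty_0|<\epsilon|\pi x|$ with probability
$O(\epsilon)$. By a union bound, we can choose $y_0$ so that $b^Ty_0\notin\pp$ for all
nonzero integer $b$ with $|b|<D$, and so that $c^Ty_0\notin\pp$ if $n'=k$. Let
$L=D^{k+1}$, $\tau=r_1/L$ and $x_b=e^{\tau b^Ty_0}$. Evaluating at $y=i\tau y_0$ gives
\[
\sum_{b,\nu}P_{b\nu}\,(\tau c^Ty_0)^\nu\; i^\nu x_b^{\,i}\equiv0\qquad(0\le i<L),
\]
where $\nu$ and the entries of $b$ range over $0,\ldots,D-1$. The matrix
$(i^\nu x_b^{\,i})$ has entries in $\cO$. Its determinant is the confluent Vandermonde
determinant
\[
\pm\prod_{b,\nu}\nu!\,x_b^\nu\ \prod_{\{b,b'\},\,b\ne b'}(x_b-x_{b'})^{D^2},
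\]
which is a unit. By Cramer's rule, all $P_{b\nu}(\tau c^Ty_0)^\nu$ lie in $\pp$. This
contradicts $\|P\|=1$ and proves the claim.

For the vector $b$ in the claim, $d(\xi^b)\equiv0$ at $w$. By \eqref{eq:const} with $n=0$,
the unit $\xi(w)^b$ is congruent to some $\kappa\in\kk_{>0}$. Then
$b^Tu_I\equiv\log\kappa\in\kk$, contrary to the hypothesis.
\end{proof}

\section{Tightness analysis}\label{sec:tight}

In this section, we prove Proposition~\ref{prop:point}. We sort the equations $\Phi_i=0$ by
scale and treat them in order. Each step moves the point continuously inside a small set,
and disturbs the earlier equations only slightly. The Poincar\'e--Miranda theorem then
solves all equations together.

\subsection{Choice of coordinates}
For a nonsingular $U\in Z^{m\times m}$ and $c\in\kk^m$, the substitution $u\mapsto Uu-c$,
$\log v\mapsto U\log v-c$ is a small bijection. It preserves $\Gamma$, $F$ and the
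hypothesis on $z$. If $b^Tu\in\kk$ for some nonzero $b\in Z^m$, we may therefore assume
$u_m=0$. Two cuts of order one then give $v_m=1$, and we can pass to this slice of $S$ and
use induction on $m$. So assume that there is no such $b$.

Let $\Lambda=\{b\in Q^m:b^Tu\in\kk+\oZ\}$. For nonzero $b\in\Lambda$, the number $b^Tu$ is
within $1/2$ of $\kk$, and
\[
\cO_b\coloneqq\{x:|x|\le|b^Tu-c|^{-N}\text{ for some }c\in\kk,\ N\in Z_{>0}\}
\]
is the smallest scale for which $b^Tu\notin\kk+\pp$. As the scale varies, the subspaces
$\{b\in\Lambda:b^Tu\in\kk+\pp\}$ form a chain. Change coordinates using a basis of $Q^m$
adapted to $\Lambda$ and to this chain. The indices split into {\it levels}
$I_1,I_2,\ldots$, whose coordinate vectors span $\Lambda$, and a remaining set $J$. The
coordinate vectors in $I_j$ have a common scale $\cO_j$, with maximal ideal $\pp_j$, and
$\cO_1\subsetneq\cO_2\subsetneq\cdots$. After a translation, the following hold.
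\begin{enumerate}
\item[(L1)] $|u_{I_j}|\le1/2$, and $b^Tu_{I_j}\notin\kk+\pp_j$ for all nonzero $b\in Z^{I_j}$.
\item[(L2)] For each positive $r\in F\setminus\pp_j$, we have $|\Phi_{I_j}|\le r$ on a
neighborhood. In particular, the entries of $\Phi_{I_j}(z)$ lie in $\pp_j$.
\item[(L3)] For nonzero $b\in Z^J$ and $c\in\kk$, the number $t=b^Tu_J-c$ is not in $\oZ$.
If $t>0$, then $e^{-c}v_J^b>t^N$ for all $N\in Z$.
\end{enumerate}
For (L2), choose $c$ and an odd $N$ with $|u_i-c|\le1/2$ and $|u_i-c|^N\le r$. Then apply
(E1) on the neighborhood where these inequalities and the two corresponding cuts hold.
For (L3), the cuts give $e^{-c}v_J^b\ge t^N/N!\ge t^{N/2}$ for all odd $N\in Z_{>0}$.

Regard $F_{>0}$ as a vector space over $Q$, written multiplicatively. For a scale $\cO$, put
$G(\cO)=F_{>0}\cap\kk\cO^\times$, and let $G_0=G(\Om)$. Any $2m+1$ elements of $F$ satisfy
a small polynomial relation. Comparing its two largest terms shows
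$\dim F_{>0}/G_0\le2m$. By (L3), the $v_i$ with $i\in J$ are independent modulo $G_0$.
After changing the coordinates in $J$, we can choose a basis $g_1,g_2,\ldots$ of
$F_{>0}/G_0$ that contains these $v_i$ and is adapted to the chain of subspaces $G(\cO)$.
That is, each $G(\cO)$ is one of the spaces $G_l$ spanned by $G_0,g_1,\ldots,g_l$.

The {\it scale of $g_l$} is the union of all scales $\cO$ with $g_l\notin G(\cO)$. It is the
largest scale with this property.

For a level $I_j$, put $\cO_j^+=\cO_j$ if $\kk\cap\pp_j$ is cofinal in $F\cap\pp_j$.
Otherwise let $\cO_j^+$ be the smallest scale strictly containing $\cO_j$. To see that it
exists, take $\rho\in F\cap\pp_j$ above $\kk\cap\pp_j$. The scale generated by $1/\rho$ has
the same intersection with $\kk$ as $\cO_j$. So distinct scales between these two have
distinct spaces $G(\cO)$, and there are only finitely many of them.

We arrange the basis elements and the levels into one sequence of at most $3m$ {\it steps}.
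List $g_1,g_2,\ldots$ in order, and insert $I_j$ after those $g_l$ that lie in
$G(\cO_j^+)$ and before the others. Levels inserted at the same place are listed in
increasing order. Since $\cO_j^+\subseteq\cO_{j+1}$, all levels appear in increasing order.
The index set $J_k$ of step $k$ is $I_j$ for a level, $\{i\}$ for a basis element $v_i$ with
$i\in J$, and empty for any other basis element. These sets partition $\{1,\ldots,m\}$.

\subsection{A formal logarithm}
Call $h\in F_{>0}$ {\it large} if $h\notin\Om$. In the next lemma, elements of $F$ are read
modulo $\oZ$ when they are compared with values of $\lambda$.

\begin{lemma}\label{lem:log}
There are an ordered $Q$-vector space $V\supseteq F/(F\cap\oZ)$ and a $Q$-linear map
$\lambda:F_{>0}\to V$ such that
\begin{enumerate}
\item[(i)] $\lambda(\kappa\nu)=\log\kappa$ for $\kappa\in\kk_{>0}$ and
$\nu\in F_{>0}\cap\Om^\times$, and $\lambda(v_i)=u_i$ for all $i$;
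\item[(ii)] $0<\lambda(h)<h$ for all large $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (i) defines $\lambda$ on the span of $G_0$ and $v_J$. There (ii) follows from (L3)
and the growth of $\exp$ on $\kk$. It remains to extend $\lambda$ from a subspace $G$ to one
more element $g$. Applying (ii) to roots of $h$ shows that
\begin{equation}\label{eq:growth}
h\in G,\quad h\le X,\quad X\text{ large}\quad\Longrightarrow\quad
\lambda(h)<X^{1/N}\quad(N\in Z_{>0}).
\end{equation}
For $h\in G$, one of $g/h$ and $h/g$ is large. For $N\in Z_{>0}$, consider the intervals
\[
\big(\lambda(h),\ \lambda(h)+(g/h)^{1/N}\big)\quad(h<g),\qquad
\big(\lambda(h)-(h/g)^{1/N},\ \lambda(h)\big)\quad(h>g).
\]
Every left endpoint is below every right endpoint. If $h,h'$ are on the same side of $g$,
this is \eqref{eq:growth} for their quotient. If $h<g<h'$, use $\lambda(h'/h)>0$, and
\eqref{eq:growth} with $X=\max(h'/g,g/h)^2$. Adjoin to $V$ an element in all these intervals
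and call it $\lambda(g)$. Each new large element is a positive power of a large $g/h$ or
$h/g$, so (ii) persists.
\end{proof}

An {\it expression of stage $k$} is $L=\log g+a$, where $a\in F$ and $g$ lies in the span of
$G_0$ and the basis elements among the first $k$ steps. It is a function on a neighborhood.
Its {\it formal value} is $\lambda(L)\coloneqq\lambda(g)+a\in V$. For
$i\in J_1\cup\cdots\cup J_k$, the function $\Phi_i$ is an expression of stage $k$ with formal
value zero.

Let $\cO$ be the scale of step $k$. Call $L$ {\it tame} at this step if $a\in\kk+\cO$ when
the step is a level, and if $a$ is near when the step is a basis element.

\begin{lemma}\label{lem:tame}
If an expression $L$ of stage $k$ is not tame at step $k$, then $\lambda(L)\ne0$, and $L$ has
the sign of $\lambda(L)$ on a neighborhood.
\end{lemma}
\begin{proof}
We find $c\in\kk$ and $N\in Z_{>0}$ such that $t=|a+c|\notin\cO$ and
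$(ge^{-c})^{\pm1}\le t^N$. For a level $I_j$, choose $c$ so that $ge^{-c}$ is a unit of
$\cO_j^+$. Then $t\notin\cO_j$, and the scale generated by $t$ contains $\cO_j^+$. For a basis
element, choose $h\in F\setminus\cO$ with $|a+c|>|h|$ for all $c\in\kk$. The scale $\cO'$
generated by $h$ is larger than $\cO$, so $g\in G(\cO')$. This gives $c$ and $N$.

On a neighborhood we now have $|\log g-c|\le N\log t<t/2$. Likewise
$|\lambda(g)-c|<t/2$ by \eqref{eq:growth}. So $L$ and $\lambda(L)$ both have the sign of $a+c$.
\end{proof}

\subsection{Moving inside a neighborhood}
A {\it domain of stage $k$} is the subset of a neighborhood on which finitely many
expressions of stage $k$, each of positive formal value, are positive. We call these
expressions its {\it constraints}. A domain need not contain $z$.

\begin{prop}\label{prop:move}
Let $D_k$ be a domain of stage $k\ge1$ and let $\tau\in F$ satisfy $0\le\tau\le1/5$. If step
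$k$ is a level $I_j$, assume $\tau\in\pp_j$. Then there are a domain $D_{k-1}$ of stage
$k-1$, an element $\delta\in F$ and an internal continuous map
\[
H:D_{k-1}\times[-1,1]^{J_k}\to D_k
\]
with the following properties, where $z''=H(z',t)$.
\begin{enumerate}
\item[(i)] $0\le\delta\le1/(30m)$, and $\delta\in\pp_j$ for every level $I_j$ before step $k$.
\item[(ii)] The values of $\tau$ at $z'$ and $z''$ differ by at most $\delta(z')$. The same
holds for $\Phi_i$, $i\in J_1\cup\cdots\cup J_{k-1}$.
\item[(iii)] If $i\in J_k$ and $|t_i|=1$, then $t_i\Phi_i(z'')>\tau(z'')$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\cO$ be the scale of the step and $S_k$ the neighborhood underlying $D_k$. We may shrink
$S_k$ freely. So we assume that $\tau\le1/5$ on $S_k$, and that the finitely many identities
in $F$ used below hold there. By Lemma~\ref{lem:tame}, we may assume that all constraints are
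tame. By the same lemma, $\Phi_i$ is tame for $i\in J_1\cup\cdots\cup J_k$.

\smallskip
{\it Case 1: the step is a level $I=I_j$.} Let $g$ list the basis elements in
$G(\cO_j^+)\setminus G(\cO)$. It satisfies the hypothesis of Lemma~\ref{lem:free}(ii). Each
constraint, and each function in (ii), has the form
\begin{equation}\label{eq:form}
c+q^T\log g+\log\nu+a
\end{equation}
with $c\in\kk$, $q$ over $Q$, $\nu\in F_{>0}\cap\cO^\times$ and $a\in F\cap\cO$. Let $X$ list
$z_I$ first, and then $\tau$ and all these $\nu$ and $a$. Choose a free subtuple $w$ greedily,
with $X\equiv\zeta(w)$. The part $\zeta_I$ can be taken to depend only on the entries of $w$
that come from $z_I$. By (L1), (L2) and Proposition~\ref{prop:ax}, the matrix
$D(\Phi_I\circ\zeta_I)(w)$ has a right inverse $A$ over $F\cap\cO$.

There is $\epsilon\in\kk\{g\}\cap\pp$ with $|X-\zeta(w)|\le\epsilon$. If $\cO_j^+=\cO$, this
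holds by cofinality. Otherwise take a positive $h\in F\cap\pp$ that is a unit of $\cO_j^+$.
Up to a factor in $\cO^\times$, it equals some $\kappa g^q$ with $\kappa\in\kk$. No scale lies
strictly between $\cO$ and $\cO_j^+$, so the roots of $\kappa g^q$ are cofinal in $F\cap\pp$.

Shrink $S_k$ so that $|X-\zeta(w)|\le\epsilon$ and $v_i\ge1/2$, $i\in I$, hold on it. By (S2)
and (S3), the map $(w,g)$ on $S_k$ has a small continuous section $\sigma$ over a cell $B$
containing its value at $z$. For a positive $r\in F\setminus\pp$ to be chosen, put
\[
H(z',t)=\sigma\big(w(z')+r(z')A(z')t,\ g(z')\big),\qquad \Delta=X(z'')-X(z').
\]
Choose a positive $\delta\in F\setminus\pp$ satisfying (i). This is possible because the
earlier levels have strictly smaller scales.

Take $z'=z$ and $r$ sufficiently small. By Lemma~\ref{lem:free}(ii), the argument of
$\sigma$ lies in $B$. The move fixes $g$, hence $\epsilon$. So Lemma~\ref{lem:free}(iii) gives
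\[
\Delta=rD\zeta(w)At+O(r^2),\qquad D\Phi_I(z)\Delta_I=rt+O(r^2),\qquad \tau(z'')=O(r^2).
\]
The implied constants lie in $\cO$ and do not depend on $r$ or $t$. The last estimate holds
because the component of $\zeta$ for $\tau$ takes values in $\pp$ on a ball. We can therefore
fix $r$ so that, at $z'=z$ and for all $t$,
\begin{equation}\label{eq:move}
\begin{gathered}
|D\Phi_I(z')\Delta_I-rt|+2|\Delta_I|^2+|\tau(z'')|\le r/2,\\
|\Delta|\le\delta\min(1,\nu)/4\quad\text{for each $\nu$ in \eqref{eq:form}}.
\end{gathered}
\end{equation}
Here $r,\delta,\nu$ are evaluated at $z'$.

These conditions, and membership of the argument of $\sigma$ in $B$, are semialgebraic. So
they hold for all $t$ and all $z'$ in a neighborhood $S_{k-1}\subseteq S_k$. Shrink it so that
$w,g,r,A$ are continuous, $\delta\le1/(30m)$, and $r>0$. By (L2), we can also arrange
$|\Phi_I|\le r/4$ on it.

By the second line of \eqref{eq:move}, each expression \eqref{eq:form} changes by at most
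$\delta$. This proves (ii). It also shows that $H$ maps into $D_k$ if we define $D_{k-1}$ by
the constraints $L-1$, for the constraints $L$ of $D_k$. Since $|\log''|\le4$ on
$[1/2,\infty)$, the first line gives $|\Phi_I(z'')-rt|\le3r/4-|\tau(z'')|$. This proves (iii).

\smallskip
{\it Case 2: the step is a basis element $g_l$.} Now let $g$ list the elements of
$g_1,\ldots,g_{l-1}$ outside $G(\cO)$. Write each constraint as $q\log g_l+L'$, where
$q\in Q$ and $L'$ has stage $k-1$. Consider all these $L'$, the functions in (ii), and also
$u_i$ if $J_k=\{i\}$. Each has the form \eqref{eq:form} with $\nu\in F_{>0}\cap\cO^\times$ and
$a$ near. Let $X$ list these $\nu$ and $a$.

Let $I_j$ be the last level before this step, if there is one. Since
$g_l\notin G(\cO_j^+)$, we have $\cO_j^+\subseteq\cO$. If $\cO_j\ne\cO$, append to $X$ a
positive $h\in(F\cap\pp_j)\setminus\pp$. Choose a free subtuple $w$ with $X\equiv\zeta(w)$.
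Write $\nu^\circ,a^\circ,h^\circ$ for the corresponding entries of $\zeta(w)$. Let
$\rho\in F\cap\pp$ be the maximum of the numbers $|\nu/\nu^\circ-1|$ and $|a-a^\circ|$.

There is $\delta\in\kk\{w\}$ that satisfies (i) and $\delta\ge10\rho$. If there is no earlier
level, take $1/(30m)$. If $\cO_j\ne\cO$, take $h^\circ$. If $\cO_j=\cO$, then
$\cO_j^+=\cO_j$, and cofinality gives $\delta\in\kk\cap\pp$. Shrink $S_k$ so that
$10\rho\le\delta\le1/(30m)$ on it. Then
\begin{equation}\label{eq:protect}
\text{each listed expression varies by at most $\delta$ on a fiber of $(w,g)$ in $S_k$.}
\end{equation}

The positive elements of $\kk\{w,g\}$ lie in $G_{l-1}$. Indeed, those of $\kk\{w\}$ lie in
$G(\cO)$ by Lemma~\ref{lem:free}(i). Adjoin the entries $g_{l'}$ of $g$ in order and use
Lemma~\ref{lem:prep}. At each stage $|g_{l'}-f|$ is within a factor $2$ of
$\max(g_{l'},|f|)$, because $g_{l'}\notin G_{l'-1}$. In particular $g_l\notin\kk\{w,g\}$.

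The map $(w,g,g_l)$ on $S_k$ has a small continuous section $\sigma$ over a cell containing its
value at $z$. By the last paragraph, this cell is a band $f_1<g_l<f_2$ over a base cell, with
$f_1,f_2\in\kk\{w,g\}\cup\{\infty\}$. We may assume $f_1\ge0$. Add the constraints
$\log g_l-\log f_1$ and $\log f_2-\log g_l$. Omit the first if $f_1=0$, which then holds on a
neighborhood, and omit the second if $f_2=\infty$. Their formal values are positive by
Lemma~\ref{lem:log}(ii). Their parts $L'$ depend only on $(w,g)$, so \eqref{eq:protect} applies
to them.

Let $S_{k-1}\subseteq S_k$ be a neighborhood on which all these functions are continuous and
$(w,g)$ lies in the base cell. We put
\[
H(z',t)=\sigma\big(w(z'),g(z'),e^{y}\big),
\]
where $y$ depends continuously on $(z',t)$ and satisfies $qy+L'(z')>1$ for every constraint.
Then $H$ is well defined. By \eqref{eq:protect}, it maps into $D_k$ and satisfies (ii). It
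remains to choose $y$ and $D_{k-1}$.

If $J_k=\{i\}$, take $y=u_i(z')+t$, and define $D_{k-1}$ by the constraints
$qu_i+L'-|q|-1$. Their formal values are positive because $\lambda(g_l)=u_i$. By
\eqref{eq:protect}, $|\Phi_i(z'')-t|=|u_i(z')-u_i(z'')|\le\delta(z')$. This gives (iii).

If $J_k$ is empty, eliminate $y$. Define $D_{k-1}$ by the constraints $L'-1$ when $q=0$, and
$(L_1'-1)/q_1-(L_2'-1)/q_2$ for each pair with $q_1>0>q_2$. Their formal values are positive
combinations of the old ones. On $D_{k-1}$ the admissible $y$ form a nonempty open interval
whose finite endpoints are continuous. So $y$ can be chosen continuously.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Let $k^*\le3m$ be the number of steps. Start with $D_{k^*}=S$ and $\tau_{k^*}=0$. For
$k=k^*,\ldots,1$, apply Proposition~\ref{prop:move} to $D_k$ and $\tau_k$. This gives
$D_{k-1}$, $\delta_k$ and $H_k$. Put $\tau_{k-1}=\tau_k+2\delta_k$. By (i), the hypotheses on
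$\tau_k$ hold at every step.

An expression of stage $0$ agrees at $z$ with its formal value modulo $\oZ$. Hence
$z\in D_0$. For $t\in[-1,1]^m$, define $z^0=z$ and $z^k=H_k(z^{k-1},t_{J_k})$. By (ii) and
downward induction on $k$,
\[
|\Phi_i(z^{k^*})-\Phi_i(z^k)|\le\tau_k(z^k)\qquad(i\in J_1\cup\cdots\cup J_k).
\]
Together with (iii), this gives $t_i\Phi_i(z^{k^*})>0$ whenever $|t_i|=1$. The map
$t\mapsto\Phi(z^{k^*})$ is internal and continuous, so it has a zero by (E4). The
corresponding point lies in $S\cap\Gamma$. This also completes the proof of
Theorem~\ref{thm:sep}.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

In this section, we give an explicit certificate and show that the size in
Theorem~\ref{thm:sep} must grow with $d$.

\begin{example}
Maximize $\log p_1+\log p_2$ subject to $x^2=1$, where $p_1=1+\epsilon-x$,
$p_2=1+\epsilon+x$ and $\epsilon>0$. Up to a factor $2$, this is
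\cite[Example~3.1]{CNTZ}, whose relaxation gap tends to infinity as $\epsilon\to0$. Put
$\alpha=\log\epsilon$, $\beta=\log(2+\epsilon)$ and $T_{i,c}=e^{-c}p_i-1-u_i+c$. Modulo
$x^2-1$,
\[
\alpha+\beta-u_1-u_2=\frac{(1+x)^2}{4}\,(T_{1,\alpha}+T_{2,\beta})
+\frac{(1-x)^2}{4}\,(T_{1,\beta}+T_{2,\alpha}).
\]
So four cuts of order one certify $f_{\max}=\alpha+\beta$ for every $\epsilon$.
\end{example}

\begin{example}\label{ex:lower}
The number, the exponents and the orders of the cuts must each be allowed to grow at least
linearly in $d$. The sets below have complexity $O(d)$ and miss $\Gamma$. Recall that a cut is
strict at a point of $\Gamma$ unless $b^Tu=c$.

(i) Let $m=1$ and $S=\bigcup_{j=1}^d\{u=j,\ v\ne e^j\}$. Each point $(e^j,j)$ is a limit of
points of $S$, so some cut must be tight there. At least $d$ cuts are needed.

(ii) Let $m=2$ and $S=\{u_2=du_1,\ v_2\ne v_1^d\}$. Suppose no exponent is a multiple of
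$(d,-1)$. Then all cuts are strict at some point of $\Gamma$ with $u_2=du_1$. This point is a
limit of points of $S$, so $S$ is not excluded.

(iii) Let $m=1$, let $d\ge3$ be odd, and let $S=\{v<E_d(u)\}$. For $u\ne0$ close to $0$, the
point with $\log v=u-|u|^d$ lies in $S$. It satisfies any given finite family of cuts of
orders $N\le d-2$, since their slack on $\Gamma$ is at least a positive multiple of
$|u|^{N+1}$.
\end{example}

\section{Conclusion and Discussions}\label{sec:con}

When the numbers of variables and logarithms are fixed, polynomially many Taylor cuts capture
everything about the logarithm that a given semialgebraic inequality can use. In this setting,
log-polynomial optimization has exact polynomial relaxations and sum-of-squares certificates
whose sizes do not depend on the weights or on any other coefficient.

Three questions remain. Our proof does not determine how the exponent $C$ depends on $m$, and
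Example~\ref{ex:lower} gives only a linear lower bound on the size. The centers depend on the
instance and may be transcendental, and we do not give a procedure for finding them. Finally,
the degree bound for the multipliers in Theorem~\ref{thm:psatz} is inherited from the
polynomial Positivstellensatz, so any improvement there carries over directly.

\end{document}
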